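# Locally Finite Copy Schemes and the Compactness Theorem for Sample Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2012, Kalajdzievski introduced copy sample compression schemes, in which a retained set of points stands for several hypotheses, their number depending only on the size of the set. He also showed that the compactness theorem of Ben-David and Litman can return nonmeasurable hypotheses.

We ask how many points must be retained when the number of copies is finite but may depend on the retained set itself. We show that for a class of VC dimension $d$, on a domain of any cardinality, $d$ unlabelled points suffice, with hypotheses in the pointwise closure of the class, and that this is optimal. From this we derive a compactness theorem which retains $d$ additional points and has measurable hypotheses whenever the closure consists of measurable sets. For a universally separable class of Borel sets whose finite subspaces have unlabelled schemes of size $k$, we obtain a labelled scheme of size $2k+1$ with Borel hypotheses.

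# Introduction

A concept space is a domain $X$ together with a class $\mathcal C$ of subsets of $X$. A sample compression scheme, in the sense of Littlestone and Warmuth [LW], keeps a bounded number of points from a finite sample labelled by a concept, and rebuilds from them a hypothesis that fits the whole sample. In the copy schemes of Kalajdzievski [Ka], a retained set of size $i$ comes in $n_i$ copies, each with its own hypothesis.

Suppose that the number of copies may depend on the retained set, and is only required to be finite. We call such a scheme *locally finite*. How many points must it keep, if its hypotheses are to be concepts or pointwise limits of concepts? In other words, how many points of a sample does it take to cut the class down to finitely many candidates?

Two bounds follow from earlier work. On a domain of cardinality $\aleph_m$, $m+1$ points suffice for every class, by an argument of Kuratowski [Ku] brought into learning theory by Ben-David et al. [BHMSY]. In ZFC this gives no bound on the real line. For a class of VC dimension $d$ on any domain, Chernikov [Ch] constructs a scheme of size $2^{O(d)}$ with boundedly many copies whose hypotheses are concepts. Hanneke and Shaeiri [HS] show that this is optimal for every fixed number of copies, already among finite classes. With a single copy, $d$ unlabelled points are not always enough even when the hypotheses are arbitrary [PT].

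Our main result, theorem 2.3.1, is that a locally finite scheme needs only $d$ points. Corollary 2.3.2 determines the optimal size for every infinite cardinality of the domain.

The question matters for measurability. By the compactness theorem of Ben-David and Litman [BL], schemes of size $k$ on all finite subspaces give a scheme of size $k$ on the whole space, but its hypotheses need not be measurable. In [Ka] measurable hypotheses are obtained for maximum classes which are maximal or universally separable. It is asked there what happens for other classes, and in particular for universally separable and image admissible Suslin ones. Majority votes of concepts are measurable, and they give schemes of size $2^{O(d)}$ [MY] and $O(d^2\log^2 d)$ [Cai]. The general size bound has since been lowered to $O(d^2)$; see the account in [HS]. These bounds take no advantage of a smaller $k$.

We first spend $d$ points to pass to a finite class, and then use a finite scheme. This gives a copy scheme of size $k+d$ whose hypotheses are finite Boolean combinations of limits of concepts (theorem 3.1.2). If the finite schemes are unlabelled, the size is at most $2k$. The hypotheses are universally measurable for maximal, universally separable and image admissible Suslin classes of measurable sets, none of which need be maximum.

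These results concern the measurability of each hypothesis, condition (M2) of [Ka]. We do not obtain the joint measurability condition (M5), nor size exactly $k$, and we do not treat classes of Borel sets whose closure has nonmeasurable members.

In chapter 1 we give the definitions and treat small domains. In chapter 2 we prove the main theorem, and in chapter 3 we apply it to measurability. In chapter 4 we adapt the construction to infinite samples, where the additive term $d$ is optimal. Appendix A states the classical theorems we use, and appendix B contains a postponed proof. We work in ZFC.

# Chapter 1. Copy Schemes

## 1.1 Sample Compression Schemes

Throughout, $(X,\mathcal C)$ is a concept space with $X$ and $\mathcal C$ nonempty. We identify subsets of $X$ with their indicator functions.

**Notation 1.1.1.** We write $[A]^{\le k}$ and $[A]^{=k}$ for the subsets of $A$ with at most $k$ and exactly $k$ elements, and $f\sqsubseteq h$ when the function $h$ extends $f$. A **sample** is the restriction of a concept to a finite set. A **finite subspace** is a finite set $Y\subseteq X$ with the class of restrictions of concepts to $Y$. The set $Y$ is **shattered** if this class is $2^Y$, and $\operatorname{VC}(\mathcal C)$ is the supremum of the sizes of shattered sets.

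**Definition 1.1.2** ([LW], [Ka]). An **$n$-copy scheme of size $k$** is a function
$$\mathcal H:[X]^{\le k}\times\{1,\dots,n\}\to 2^X$$
such that for every sample $f$ there are $\sigma\in[\operatorname{dom}f]^{\le k}$ and $j$ with $f\sqsubseteq\mathcal H(\sigma,j)$. When $n=1$ it is an **unlabelled scheme**.

A **labelled scheme of size $k$** assigns a set $\mathcal H(g)\subseteq X$ to each sample $g$ with at most $k$ points, so that for every sample $f$ some such $g$ has $g\sqsubseteq f\sqsubseteq\mathcal H(g)$.

In both cases the values of $\mathcal H$ are called **hypotheses**.

An unlabelled scheme gives a labelled one of the same size. A labelled scheme of size $k$ that also uses $b$ bits of side information gives a $2^{k+b}$-copy scheme. If all finite subspaces have unlabelled schemes of size $k$, then $\operatorname{VC}(\mathcal C)\le k$, since a set of size $k+1$ has fewer than $2^{k+1}$ subsets of size at most $k$.

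**Definition 1.1.3.** The **closure** $\overline{\mathcal C}$ is the closure of $\mathcal C$ in the product topology of $2^X$. The class is **closed** if $\overline{\mathcal C}=\mathcal C$.

A function belongs to $\overline{\mathcal C}$ exactly when all its finite restrictions are samples. Hence $\overline{\mathcal C}$ is a compact class with the same samples and the same VC dimension as $\mathcal C$. In particular, a class that is maximal among those of VC dimension $d$ is closed.

## 1.2 Locally Finite Copy Schemes

**Definition 1.2.1.** A **locally finite copy scheme of size $d$** assigns to each $\sigma\in[X]^{\le d}$ a finite set $D(\sigma)\subseteq 2^X$ of hypotheses, so that for every sample $f$,
$$\exists\sigma\in[\operatorname{dom}f]^{\le d}\ \ \exists h\in D(\sigma)\quad f\sqsubseteq h.$$

The next example shows why we allow hypotheses from the closure.

**Example 1.2.2.** Let $X=\mathbb R$ and $\mathcal C=\{(-\infty,q):q\in\mathbb Q\}$, which has VC dimension $1$. Setting $D(\emptyset)=\{\emptyset\}$ and $D(\{x\})=\{(-\infty,x]\}$ gives a scheme of size $1$ with hypotheses in $\overline{\mathcal C}$.

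There is no locally finite scheme $D$ of size $1$ with hypotheses in $\mathcal C$. Otherwise $D(\emptyset)\cup D(\{x\})$ would be the same finite set for uncountably many $x$. Two of these points, $x<y$, are separated by no member of that set. The sample $x\mapsto1,\ y\mapsto0$ then has no hypothesis.

The following proposition is the argument of [Ku] and [BHMSY] in our terms.

**Proposition 1.2.3.** *If $|X|\le\aleph_m$, then $(X,\mathcal C)$ has a locally finite copy scheme of size $m+1$ with hypotheses in $\mathcal C$.*

**Proof.** We construct a map $\Phi$ from $[X]^{\le m+1}$ to finite subsets of $X$ such that each finite $A$ lies in $\Phi(\sigma)$ for some $\sigma\in[A]^{\le m+1}$. We use induction on $m$, beginning with finite $X$, $m=-1$ and $\Phi(\emptyset)=X$.

For the inductive step, well order $X$ in type $|X|$. The predecessors of each $x$ carry a map $\Phi_x$ by induction. Put $\Phi(\emptyset)=\emptyset$, and $\Phi(\sigma)=\{x\}\cup\Phi_x(\sigma\setminus\{x\})$ when $x=\max\sigma$. For nonempty $A$, retain $x=\max A$ and the points which $\Phi_x$ needs for $A\setminus\{x\}$.

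Finally, let $D(\sigma)$ contain one concept extending each sample with domain $\Phi(\sigma)$. ∎

# Chapter 2. Locally Finite Copy Schemes and VC Dimension

## 2.1 Functions on a Concept Class

We will represent a sample by the indicator function of the set of its extensions, and expand that function in two ways. The first expansion uses the VC dimension.

**Notation 2.1.1.** Let $K\subseteq2^X$ be closed. A function $P:K\to\mathbb Q$ **depends on** a finite set $A\subseteq X$ if $P(h)=p(h|_A)$ for some $p:2^A\to\mathbb Q$. Let $V(K)$ be the vector space of functions which depend on some finite set. Its members are locally constant. For finite $\sigma\subseteq X$ define $m_\sigma\in V(K)$ by
$$m_\sigma(h)=\prod_{x\in\sigma}h(x),$$
with $m_\emptyset=1$.

**Lemma 2.1.2** ([Sm]). *Let $\operatorname{VC}(K)\le d$. If $P$ depends on $A$, then $P$ is a linear combination of the functions $m_\sigma$ with $\sigma\in[A]^{\le d}$.*

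**Proof.** Every function on $2^A$ is a multilinear polynomial, so $P$ is a combination of the $m_\sigma$ with $\sigma\subseteq A$.

Let $S\in[A]^{=d+1}$, and choose a pattern on $S$ which no member of $K$ extends. The indicator of this pattern is a product of factors $h(x)$ and $1-h(x)$, and it vanishes on $K$. Expanding it expresses $m_S$ as a combination of the $m_{S'}$ with $S'\subsetneq S$. Whenever $|\sigma|>d$, we can substitute such an expression in $m_\sigma=m_Sm_{\sigma\setminus S}$. The lemma follows by induction on $|\sigma|$. ∎

## 2.2 Marked Bases

The second expansion makes no use of the VC dimension. Given a basis of a vector space, we say that a basis vector **occurs** in $P$ if its coefficient in $P$ is nonzero. Only finitely many basis vectors occur in any $P$.

**Definition 2.2.1.** A **marked basis** for $K$ is a basis $(e_i)_{i\in I}$ of $V(K)$, together with finite sets $W_i\subseteq K$, such that for every nonzero $P\in V(K)$ there is an $i$ for which $e_i$ occurs in $P$ and $P$ is nonzero at some point of $W_i$.

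The filtration in the next proof comes from Bergman's proof of Nöbeling's theorem [No], as presented in [Sc, theorem 5.4]. Its finite counterpart is the order shattering of [ARS]. We add the sets $W_i$, and carry them through the induction.

**Lemma 2.2.2.** *Every closed $K\subseteq2^X$ has a marked basis.*

**Proof.** We may assume that $X$ is an ordinal $\gamma$, and argue by induction on $\gamma$ for all $K$ at once. If $K$ is empty, take the empty basis.

Otherwise, for $\xi\le\gamma$ let $V_\xi$ consist of the functions which depend on a finite subset of $\xi$. These subspaces increase, $V_0$ consists of the constants, $V_\gamma=V(K)$, and $V_\xi=\bigcup_{\eta<\xi}V_\eta$ at limit ordinals.

Fix $\xi<\gamma$ and put
$$K^\xi=\{h|_\xi:h\in K,\ h(\xi)=0\}\cap\{h|_\xi:h\in K,\ h(\xi)=1\}.$$
This is an intersection of two compact sets, so it is closed in $2^\xi$. For each $u\in K^\xi$ choose extensions $u^0,u^1\in K$ with $u^t(\xi)=t$. For $P\in V_{\xi+1}$ define
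$$(\partial_\xi P)(u)=P(u^1)-P(u^0).$$
If $P(h)=p(h|_A,h(\xi))$ with $A\subseteq\xi$ finite, then $(\partial_\xi P)(u)=p(u|_A,1)-p(u|_A,0)$. So $\partial_\xi$ is a linear map from $V_{\xi+1}$ to $V(K^\xi)$, independent of the chosen extensions. It is onto, because $u\mapsto q(u|_A)$ is the image of $h\mapsto h(\xi)\,q(h|_A)$.

We claim that its kernel is $V_\xi$. Clearly $V_\xi$ lies in the kernel. Conversely, if $\partial_\xi P=0$, then $P(h)=P(h')$ whenever $h,h'\in K$ agree on $\xi$. The compact set
$$\{(h,h')\in K^2:P(h)\ne P(h')\}$$
is therefore covered by the open sets $\{(h,h'):h(\eta)\ne h'(\eta)\}$ with $\eta<\xi$. A finite subcover gives a finite subset of $\xi$ on which $P$ depends. This proves the claim.

By induction, $K^\xi$ has a marked basis $(e_i^\xi,W_i^\xi)_{i\in I_\xi}$. Choose $\tilde e_i^\xi\in V_{\xi+1}$ with $\partial_\xi\tilde e_i^\xi=e_i^\xi$, and mark it with the finite set
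$$\tilde W_i^\xi=\{u^0,u^1:u\in W_i^\xi\}.$$
Mark the constant function $1$ with any one point of $K$. For each $\xi$, the functions $\tilde e_i^\xi$ give a basis of $V_{\xi+1}/V_\xi$. By induction on $\zeta\le\gamma$, the function $1$ and the $\tilde e_i^\xi$ with $\xi<\zeta$ therefore form a basis of $V_\zeta$. Taking $\zeta=\gamma$ gives a basis of $V(K)$.

It remains to check the marking. For a nonzero constant, use the basis vector $1$. Any other nonzero $P$ lies in $V_{\xi+1}\setminus V_\xi$ for some $\xi$, so $\partial_\xi P\ne0$. Hence there are $i$ and $u\in W_i^\xi$ such that $e_i^\xi$ occurs in $\partial_\xi P$ and $(\partial_\xi P)(u)\neq0$.

The coefficient of $\tilde e_i^\xi$ in $P$ equals the coefficient of $e_i^\xi$ in $\partial_\xi P$, so $\tilde e_i^\xi$ occurs in $P$. Also $P(u^0)\ne P(u^1)$, so $P$ is nonzero at one of these two points of $\tilde W_i^\xi$. ∎

## 2.3 Schemes of Size $d$

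Comparing the two expansions gives our main result.

**Theorem 2.3.1.** *Every concept space $(X,\mathcal C)$ of VC dimension at most $d$ has a locally finite copy scheme of size $d$ with hypotheses in $\overline{\mathcal C}$.*

**Proof.** Let $K=\overline{\mathcal C}$, and let $(e_i,W_i)_{i\in I}$ be a marked basis for $K$. For $\sigma\in[X]^{\le d}$ define
$$D(\sigma)=\bigcup\{W_i:e_i\text{ occurs in }m_\sigma\}.$$
This is a finite subset of $K$.

Let $f$ be a sample, and let $P$ be the indicator function of $\{h\in K:f\sqsubseteq h\}$. Then $P$ is nonzero and depends on $\operatorname{dom}f$. By the marking, there are $i$ and $h\in W_i$ such that $e_i$ occurs in $P$ and $P(h)\neq0$. The latter means that $f\sqsubseteq h$.

By lemma 2.1.2, $P$ is a linear combination of the $m_\sigma$ with $\sigma\in[\operatorname{dom}f]^{\le d}$. Since $e_i$ occurs in $P$, it occurs in one of these $m_\sigma$. For that $\sigma$ we have $h\in D(\sigma)$. ∎

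For closed classes, the theorem and proposition 1.2.3 together give the exact answer to our question.

**Corollary 2.3.2.** *Let $X$ be infinite and $d\ge1$. The least $s$ such that every closed class on $X$ of VC dimension at most $d$ has a locally finite copy scheme of size $s$, with hypotheses in the class, is*
$$s=\begin{cases}\min(d,m+1)&\text{if }|X|=\aleph_m,\ m\in\mathbb N,\\ d&\text{if }|X|\ge\aleph_\omega.\end{cases}$$

**Proof.** Only the lower bound remains. With $s$ as displayed, we have $s\le d$ and $|X|\ge\aleph_{s-1}$. The class $[X]^{\le s}$ is closed and has VC dimension $s$. Suppose that it has a scheme $D$ of size $s-1$ with hypotheses in the class.

For $\rho\in[X]^{=s-1}$ let $\Phi(\rho)$ be the union of all members of all $D(\sigma)$ with $\sigma\subseteq\rho$. This is a finite set. By theorem A.1 there is $S\in[X]^{=s}$ with $x\notin\Phi(S\setminus\{x\})$ for all $x\in S$.

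The sample equal to $1$ on $S$ is extended by some $h\in D(\sigma)$ with $\sigma\subsetneq S$. For $x\in S\setminus\sigma$ this gives $x\in h\subseteq\Phi(S\setminus\{x\})$, a contradiction. ∎

# Chapter 3. Measurability and the Compactness Theorem

## 3.1 Compactness Through Finite Subclasses

For $\mathcal F\subseteq2^X$ let $\operatorname{alg}(\mathcal F)$ be the algebra of finite Boolean combinations of members of $\mathcal F$. A finite class divides $X$ into finitely many atoms, and so behaves like a class on a finite domain.

**Lemma 3.1.1.** *Suppose that every finite subspace of $(X,\mathcal C)$ has an $n$-copy scheme of size $k$, and let $\mathcal F\subseteq\overline{\mathcal C}$ be finite. There is a function*
$$\mathcal H_{\mathcal F}:[X]^{\le k}\times\{1,\dots,n\}\to\operatorname{alg}(\mathcal F)$$
*such that for every $h\in\mathcal F$ and every $A\subseteq X$, finite or not, there are $\tau\in[A]^{\le k}$ and $j$ with $h|_A\sqsubseteq\mathcal H_{\mathcal F}(\tau,j)$. The corresponding statement holds for labelled schemes.*

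**Proof.** Let $Y$ consist of one point from each atom of $\operatorname{alg}(\mathcal F)$, and let $r:X\to Y$ send each point to the representative of its atom. Take a scheme $\mathcal G$ for the finite subspace on $Y$, and set
$$\mathcal H_{\mathcal F}(\tau,j)=\mathcal G(r(\tau),j)\circ r.$$
This function is constant on atoms, so it belongs to $\operatorname{alg}(\mathcal F)$.

Since $h\in\overline{\mathcal C}$, the restriction $h|_{r(A)}$ is a sample. It is therefore extended by some $\mathcal G(\tau',j)$ with $\tau'\in[r(A)]^{\le k}$. Choose $\tau\subseteq A$ which $r$ maps bijectively onto $\tau'$. For $x\in A$ we get
$$\mathcal H_{\mathcal F}(\tau,j)(x)=h(r(x))=h(x).$$

In the labelled case, put $\mathcal H_{\mathcal F}(h|_\tau)=\mathcal G(h|_{r(\tau)})\circ r$ for $h\in\mathcal F$, and assign $\emptyset$ to all other samples. This is well defined because $h|_\tau$ determines $h|_{r(\tau)}$. The verification is the same. ∎

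**Theorem 3.1.2.** *Let $\operatorname{VC}(\mathcal C)\le d$, and suppose that every finite subspace has an $n$-copy scheme of size $k$. Then $(X,\mathcal C)$ has a $3^{k+d}n$-copy scheme of size $k+d$ with hypotheses in $\operatorname{alg}(\overline{\mathcal C})$.*

**Proof.** Let $D$ be given by theorem 2.3.1. To $\rho\in[X]^{\le k+d}$ assign the hypotheses
$$\mathcal H_{D(\sigma)}(\tau,j),\qquad\text{where }\sigma\cup\tau=\rho,\ |\sigma|\le d,\ |\tau|\le k,\ 1\le j\le n.$$
There are at most $3^{k+d}n$ of them. Assign $\emptyset$ to any unused copies.

Given a sample $f$, choose $\sigma\in[\operatorname{dom}f]^{\le d}$ and $h\in D(\sigma)$ with $f\sqsubseteq h$. Lemma 3.1.1, with $A=\operatorname{dom}f$, supplies $\tau$ and $j$. Then one of the hypotheses assigned to $\sigma\cup\tau$ extends $f$. ∎

The number of copies is now uniformly bounded, because the sizes of the sets $D(\sigma)$ play no part in it. The next corollary drops the assumption that the class is maximum from [Ka, theorem 4.1.8], at the cost of a constant factor in size and $O(k)$ bits.

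**Corollary 3.1.3.** *Let $(X,\mathfrak A)$ be a measurable space, and let $\mathcal C\subseteq\mathfrak A$ be closed, for instance $d$-maximal. If every finite subspace has an unlabelled scheme of size $k$, then $(X,\mathcal C)$ has a $9^k$-copy scheme of size $2k$ with hypotheses in $\mathfrak A$.*

**Proof.** We have $\operatorname{VC}(\mathcal C)\le k$ and $\operatorname{alg}(\overline{\mathcal C})\subseteq\mathfrak A$. ∎

## 3.2 Measurability of the Closure

The closure of a class of measurable sets may have nonmeasurable members, even in VC dimension $1$ [Ka, example 4.1.4]. A mild condition excludes this. Fix a measurable space $(X,\mathfrak A)$. A set is **universally measurable** if it is measurable for the completion of every probability measure.

**Definition 3.2.1.** A **measurable witness** for $\mathcal C$ consists of an integer $m\ge1$ and universally measurable sets $R_t\subseteq X^m$, for $t\in\{0,1\}^m$, such that:

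1. $(x_1,\dots,x_m)\in R_t$ whenever some $C\in\mathcal C$ has $C(x_i)=t_i$ for all $i$;
2. $\bigcap_tR_t=\emptyset$.

**Example 3.2.2.** Let $\operatorname{VC}(\mathcal C)\le d$ and $m=d+1$, and let $R_t$ be the smallest set satisfying (1). Then (2) holds, since a tuple in every $R_t$ would have distinct entries forming a shattered set.

Suppose that $X$ is standard Borel and $\mathcal C$ is **image admissible Suslin**, that is, the family of sections of a Borel subset of $X\times\Theta$ with $\Theta$ a Suslin space. Then each $R_t$ is analytic, hence universally measurable. So $\mathcal C$ has a measurable witness.

**Example 3.2.3.** Suppose that $(X,\mathcal C)$ has an $n$-copy scheme $\mathcal H$ of some size $k$, however large, which is jointly measurable. By this we mean, as in condition (M5) of [Ka], that the maps
$$(x_1,\dots,x_i,y)\mapsto\mathcal H(\{x_1,\dots,x_i\},j)(y),\qquad 0\le i\le k,$$
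are measurable. Let $R_t$ consist of the $m$-tuples on which $t$ is the pattern of a hypothesis assigned to at most $k$ of their entries. These sets are measurable and satisfy (1). Each tuple lies in at most $n(m+1)^k$ of them, so (2) holds for large $m$.

Thus every class that has a jointly measurable scheme of any size has a measurable witness.

The next lemma is a standard argument from the theory of stable sets of functions [Ta]. We include its proof.

**Lemma 3.2.4.** *If $\mathcal C$ has a measurable witness, then every $h\in\overline{\mathcal C}$ is universally measurable.*

**Proof.** Let $\mu$ be a probability measure on $\mathfrak A$. Let $E_0,E_1\in\mathfrak A$ be measurable envelopes of $h^{-1}(0)$ and $h^{-1}(1)$, and put $E=E_0\cap E_1$. Since $h$ differs from $E_1$ only inside $E$, it suffices to show that $\mu(E)=0$.

Both sets $B_a=E\cap h^{-1}(a)$ have outer measure $\mu(E)$. By Fubini's theorem, $B_{t_1}\times\dots\times B_{t_m}$ has outer measure $\mu(E)^m$ for each $t$. This product lies in $R_t$, since finite restrictions of $h$ are samples. Hence each $R_t$ contains almost all of $E^m$. The intersection of these finitely many sets is empty, so $\mu(E)=0$. ∎

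Combining the lemma with theorem 3.1.2, we obtain the following.

**Theorem 3.2.5.** *Let $\mathcal C$ have a measurable witness and VC dimension at most $d$. If every finite subspace has an $n$-copy scheme of size $k$, then $(X,\mathcal C)$ has a $3^{k+d}n$-copy scheme of size $k+d$ with universally measurable hypotheses.*

In particular, if finite classes can always be compressed to $O(d)$ points and $O(d)$ bits, as is conjectured, then so can all classes with a measurable witness, with universally measurable hypotheses.

## 3.3 Universally Separable Classes

A class is **universally separable** if it contains concepts $C_0,C_1,\dots$ such that every concept is the pointwise limit of a sequence of them. For these classes one further point lets us avoid both the closure and the copies. The use of theorem A.2 for VC classes is well known; see [Si].

**Lemma 3.3.1.** *A universally separable class of VC dimension at most $d$ has a locally finite copy scheme of size $d+1$ with hypotheses among $C_0,C_1,\dots$.*

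**Proof.** Define $\pi:X\to2^{\mathbb N}$ by $\pi(x)=(C_i(x))_i$. Let $Z$ be the closure of $\pi(X)$, and let $g_i$ be the coordinate functions on $Z$.

No subsequence of $(g_i)$ is independent. Indeed, nonempty clopen subsets of $Z$ meet $\pi(X)$, so such a subsequence would give $2^{d+1}$ independent concepts. Index these by the subsets of $\{0,\dots,d\}$, and choose $x_a$ lying in exactly those whose index contains $a$. Then $\{x_0,\dots,x_d\}$ is shattered, which is impossible.

By compactness, $g\mapsto g\circ\pi$ maps the pointwise closure of $\{g_i\}$ onto $\overline{\mathcal C}$. By theorem A.2, each $h\in\overline{\mathcal C}$ is therefore the pointwise limit of a sequence $(C_{h,j})_{j\in\mathbb N}$ taken from $C_0,C_1,\dots$. Choose $j(h,x)$ so that $C_{h,j}(x)=h(x)$ for all $j\ge j(h,x)$.

Let $D$ be given by theorem 2.3.1. For $\rho\in[X]^{\le d+1}$, let $D'(\rho)$ consist of the concepts $C_{h,0}$ and $C_{h,j(h,x)}$, where $h\in D(\sigma)$, $\sigma\in[\rho]^{\le d}$ and $x\in\rho$. This is a finite set.

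Let $f$ be a sample, and take $\sigma\in[\operatorname{dom}f]^{\le d}$ and $h\in D(\sigma)$ with $f\sqsubseteq h$. If $f$ is empty, use $C_{h,0}$. Otherwise choose $x\in\operatorname{dom}f$ maximizing $j(h,x)$. Then $f\sqsubseteq C_{h,j(h,x)}\in D'(\sigma\cup\{x\})$. ∎

Example 1.2.2 shows that the further point is needed when $d=1$.

**Theorem 3.3.2.** *Let $\mathcal C$ be universally separable, of VC dimension at most $d$. If every finite subspace has a labelled scheme of size $k$, then $(X,\mathcal C)$ has a labelled scheme of size $k+d+1$, without side information, whose hypotheses lie in $\operatorname{alg}(\mathcal C)$.*

**Proof.** Let $D'$ be as in the lemma. For $\sigma\in[X]^{\le d+1}$ choose $N(\sigma)$ with $D'(\sigma)\subseteq\{C_0,\dots,C_{N(\sigma)}\}$. Well order $[X]^{\le d+1}$. For finite $A$, let $\sigma(A)$ be the first member of $[A]^{\le d+1}$ at which $N$ attains its maximum on $[A]^{\le d+1}$. Then
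$$\sigma(A)\subseteq\rho\subseteq A\quad\Longrightarrow\quad\sigma(\rho)=\sigma(A).\tag{1}$$
Write $\mathcal F_A=\{C_0,\dots,C_{N(\sigma(A))}\}$. By the lemma, every sample with domain $A$ extends to a member of $\mathcal F_A$. In particular it gives equal labels to points in the same atom of $\operatorname{alg}(\mathcal F_A)$.

Let $g$ be a sample with domain $\rho$, where $|\rho|\le k+d+1$. If $|\rho\setminus\sigma(\rho)|>k$, put $\mathcal H(g)=\emptyset$. Otherwise define $\mathcal H(g)$ on the atoms of $\operatorname{alg}(\mathcal F_\rho)$ as follows:

- on an atom containing a point $x\in\sigma(\rho)$, it equals $g(x)$;
- on every other atom, it agrees with the hypothesis $\mathcal H_{\mathcal F_\rho}(g|_{\rho\setminus\sigma(\rho)})$ of lemma 3.1.1.

Thus $\mathcal H(g)\in\operatorname{alg}(\mathcal C)$.

Now let $f$ be a sample with domain $A$, and put $\sigma=\sigma(A)$. Lemma 3.1.1 gives $\tau\in[A\setminus\sigma]^{\le k}$ with
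$$f|_{A\setminus\sigma}\sqsubseteq\mathcal H_{\mathcal F_A}(f|_\tau).$$
Let $\rho=\sigma\cup\tau$. By (1), $\sigma(\rho)=\sigma$ and $\mathcal F_\rho=\mathcal F_A$. At a point of $A$ whose atom meets $\sigma$, the first rule makes $\mathcal H(f|_\rho)$ agree with $f$. At every other point of $A$ the second rule does. Hence $f\sqsubseteq\mathcal H(f|_\rho)$. ∎

Since unlabelled schemes of size $k$ force $\operatorname{VC}(\mathcal C)\le k$, we have the following corollary.

**Corollary 3.3.3.** *Let $\mathcal C$ be a universally separable class of Borel sets. If every finite subspace has an unlabelled scheme of size $k$, then $(X,\mathcal C)$ has a labelled scheme of size $2k+1$ with Borel hypotheses.*

# Chapter 4. Infinite Samples

## 4.1 Classes with Scattered Closure

Lemma 3.1.1 did not require the sample to be finite. This gives a second use of our construction, in which we can show that all $d$ additional points are needed.

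An **extended sample** is a function $h|_A$ with $h\in\overline{\mathcal C}$ and $A\subseteq X$ arbitrary. Attias, Hanneke and Ramaswami [AHR] construct schemes for infinite samples when the Littlestone dimension is finite. We assume only that $\overline{\mathcal C}$ is **scattered**, meaning that each of its nonempty subsets has an isolated point.

**Theorem 4.1.1.** *Under the assumptions of theorem 3.1.2, suppose that $\overline{\mathcal C}$ is scattered. Then there is a $3^{k+d}n$-copy scheme of size $k+d$ which compresses all extended samples.*

**Proof.** It suffices to find a locally finite scheme $D$ of size $d$, with hypotheses in $K=\overline{\mathcal C}$, which serves all extended samples. The proof of theorem 3.1.2 then applies unchanged.

Enumerate $K$ as $(p_\alpha)_{\alpha<\theta}$ so that $p_\alpha$ is isolated in $K_\alpha=\{p_\beta:\beta\ge\alpha\}$. Choose a basic clopen neighbourhood $U_\alpha$ of $p_\alpha$ in $K$ which misses $K_{\alpha+1}$, and let $e_\alpha$ be its indicator function. Each $K_\alpha$ is closed, as its complement is $\bigcup_{\beta<\alpha}U_\beta$. By compactness, every nonempty closed subset of $K$ has a member of largest index.

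For nonzero $P\in V(K)$, let $\operatorname{top}(P)$ be the largest $\alpha$ with $P(p_\alpha)\ne0$. Subtracting $P(p_\alpha)e_\alpha$ gives zero or lowers the top, so the $e_\alpha$ span $V(K)$. A nontrivial combination of the $e_\alpha$ is nonzero, and its top is the largest index used. Hence the $e_\alpha$ form a basis, and $e_{\operatorname{top}(P)}$ occurs in $P$. Define
$$D(\sigma)=\{p_\alpha:e_\alpha\text{ occurs in }m_\sigma\}.$$

Let $f$ be an extended sample, and let $p_\alpha$ be its extension in $K$ of largest index. No member of the compact set $K_{\alpha+1}$ extends $f$, so some finite $g\sqsubseteq f$ has no extension there. The indicator $P$ of $\{h\in K:g\sqsubseteq h\}$ then has top $\alpha$. By lemma 2.1.2, $e_\alpha$ occurs in $m_\sigma$ for some $\sigma\in[\operatorname{dom}g]^{\le d}$. So $f\sqsubseteq p_\alpha\in D(\sigma)$. ∎

The size $k+d$ is attained when $k=d$, whatever the hypotheses and the number of copies. The proof is in appendix B.

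**Theorem 4.1.2.** *For every $d\ge1$ there is a closed, scattered class of VC dimension $d$, with an unlabelled scheme of size $d$, for which no $n$-copy scheme of size $2d-1$ compresses all countable extended samples, for any finite $n$.*

# Open Questions

Does every class of VC dimension $d$ have a locally finite copy scheme of size $O(d)$ whose hypotheses are concepts? We have shown this for closed classes and for universally separable classes. In general we know only proposition 1.2.3 and the exponential bound of [Ch]. By the proof of theorem 3.1.2, a positive answer would give a compactness theorem with measurable hypotheses and size $k+O(d)$ for every class of measurable sets.

Our sets $D(\sigma)$ come from a well ordering of the domain, and we have no control over how they vary with $\sigma$. For which classes can they be chosen in a Borel way without retaining more than $d$ points?

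# Appendix A. Classical Results

**Theorem A.1** (Kuratowski [Ku]). *Let $s\ge1$ and $|X|\ge\aleph_{s-1}$. If $\Phi$ maps $[X]^{=s-1}$ to finite subsets of $X$, then some $S\in[X]^{=s}$ satisfies $x\notin\Phi(S\setminus\{x\})$ for all $x\in S$.*

A sequence of $\{0,1\}$-valued functions is **independent** if every assignment of values to finitely many of its terms is attained at some point.

**Theorem A.2** (Rosenthal [Ro]; Bourgain, Fremlin and Talagrand [BFT]). *Let $(g_i)$ be a sequence of continuous $\{0,1\}$-valued functions on a compact metrizable space, with no independent subsequence. Then every function in the pointwise closure of $\{g_i\}$ is the pointwise limit of a sequence from $\{g_i\}$.*

**Theorem A.3** (Erdős and Rado [ER]). *For every finite $m\geq1$, each colouring of $[\beth_\omega]^{=m}$ with finitely many colours has a homogeneous set of order type $\omega_1$.*

**Theorem A.4** (Product Ramsey theorem [GRS]). *For all $d$ and $q$ there is $r$ such that each $q$-colouring of $([\{1,\dots,r\}]^{=2})^d$ is constant on $[R_1]^{=2}\times\dots\times[R_d]^{=2}$ for some three-element sets $R_1,\dots,R_d$.*

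# Appendix B. Proof of Theorem 4.1.2

**The class.** Let $\kappa=\beth_\omega$. Order pairs of ordinals by
$$(\alpha,\beta)<(\alpha',\beta')\iff\alpha<\alpha',\ \text{ or }\ \alpha=\alpha'\text{ and }\beta>\beta'.$$
Let $L$ be the ordered sum, over $r\ge1$, of the lexicographic powers $(\kappa\times\kappa)^r$. Put $X=\{1,\dots,d\}\times L$, and call the $d$ copies of $L$ its *sections*. Let $\mathcal C$ consist of the sets which meet each section in an initial segment, possibly empty.

This class is closed and has VC dimension $d$. Retaining the largest positive point of each section, where there is one, gives an unlabelled scheme of size $d$.

The order $L$ contains no copy of $\mathbb Q$, because ordinals and their reverses contain none and this property is preserved by lexicographic sums. A nonempty set of initial segments without isolated points could be split repeatedly by points of $L$, and the splitting points would be ordered like the dyadic rationals. So the space of initial segments of $L$ is scattered, and so is its finite power $\mathcal C$.

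Suppose that $\mathcal H$ is an $n$-copy scheme of size $s=2d-1$ which compresses all countable extended samples.

**Invariant schemes.** Let $G=\mathbb N\times\mathbb N$ with the order above, and let $X_r=\{1,\dots,d\}\times G^r$, each section being ordered lexicographically. A point of $X_r$ has a section and $2r$ numerical entries. The *type* of a finite sequence of points records their sections and, for each two points in the same section, how their corresponding entries compare.

Call a function $\mathcal G:[X_r]^{\le s}\times\{1,\dots,n\}\to2^{X_r}$ *invariant* if $\mathcal G(\{x_1,\dots,x_t\},j)(y)$ depends only on $j$ and the type of $(x_1,\dots,x_t,y)$. The number $q$ of invariant functions on $X_2$ is finite. Fix $r$ as in theorem A.4 for $d$ and $q$.

A sequence $(x_1,\dots,x_t,y)$ with $t\le s$, taken from $\{1,\dots,d\}\times(\kappa\times\kappa)^r$, involves at most $m=2r(s+1)$ ordinals. Colour each $m$-element subset of $\kappa$ by the table of values $\mathcal H(\{x_1,\dots,x_t\},j)(y)$ for all such sequences with entries in that subset, naming each ordinal by its position in the subset. There are finitely many colours, so theorem A.3 gives a homogeneous set of type $\omega_1$.

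Inside this set choose $2rd$ blocks of type $\omega$, lying one after another. Use one block for each entry in each section, and identify each block with $\mathbb N$. This embeds $X_r$ in $X$, preserving the sections and their orders.

The type of a sequence in $X_r$ now determines the relative order of all the ordinals involved. These ordinals can be completed to an $m$-element subset of the homogeneous set by adding larger ones. Hence the restriction of $\mathcal H$ to $X_r$ is invariant.

**Choosing two coordinates.** Let $o=(0,0)\in G$. For $e=(e_1,\dots,e_d)$, where each $e_i$ is a two-element subset of $\{1,\dots,r\}$, define an embedding $\iota_e:X_2\to X_r$ as follows. In section $i$, it sends $(u,v)$ to the point with $u$ in coordinate $\min e_i$, with $v$ in coordinate $\max e_i$, and with $o$ elsewhere. It preserves the order of each section.

The pullback
$$\mathcal H_e(\sigma,j)=\mathcal H(\iota_e(\sigma),j)\circ\iota_e$$
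is an invariant function on $X_2$. By the choice of $r$, there are triples $R_i=\{a_i<b_i<c_i\}$ such that $\mathcal H_e$ is the same function $\mathcal H^*$ whenever $e_i\subseteq R_i$ for all $i$.

Suppose that the only point of $\sigma_0$ in section $i$ is $(o,o)$. Then in that section
$$\mathcal H^*(\sigma_0,j)(o,w)=\mathcal H^*(\sigma_0,j)(w,o)\qquad\text{for all }w\in G.\tag{2}$$
To see this, compare $e_i=\{a_i,b_i\}$ with $e_i=\{b_i,c_i\}$, keeping the other pairs fixed. The two embeddings agree on $\sigma_0$, and the image of $(o,w)$ under the first is the image of $(w,o)$ under the second.

**A sample which cannot be compressed.** Define $f$ on $X_2$ by setting, in every section, $f(u,v)=1$ exactly when $u\le(1,1)$. For $u=(\alpha,\beta)$ this means that $\alpha=0$, or that $\alpha=1$ and $\beta\ge1$. Each $\iota_e$ carries $f$ to a countable extended sample. Hence $f=\mathcal H^*(\sigma,j)$ for some $j$ and some $\sigma$ with at most $2d-1$ points.

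Some section contains at most one point of $\sigma$, and we work in that section. If it contains none, invariance makes $f$ constant there, which is false. So it contains exactly one point $(u,v)$, with $u=(\alpha,\beta)$.

If $\alpha\ge2$, the points $((0,0),v)$ and $((1,0),v)$ compare with $(u,v)$ in the same way, but $f$ gives them different labels. This contradicts invariance.

Suppose that $\alpha\le1$. Let $u'$ be obtained from $u$ by raising one entry, and let $v'$ and $w$ be obtained from $v$ and $o$ by raising the corresponding entry. Let $\sigma_0$ be $\sigma$ with $(u,v)$ replaced by $(o,o)$. By invariance and (2),
$$f(u',v)=\mathcal H^*(\sigma_0,j)(w,o)=\mathcal H^*(\sigma_0,j)(o,w)=f(u,v')=f(u,v).$$
So raising one entry of $u$ never changes the label. But if $f(u,v)=1$, raising $\alpha$ to $2$ changes it. If $f(u,v)=0$, then $u=(1,0)$, and raising $\beta$ changes it. This contradiction completes the proof. ∎
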